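\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ucb}{\mathrm{UCB}}

\title{A Short Proof of the Regret Bound for Convolutional Neural Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommending images is a sequential decision problem. The CNN-UCB algorithm of Ban and He treats it as a contextual bandit whose rewards are modeled by a convolutional network. Its regret bound was derived by comparing the network with its tangent kernel, and the kernel with ridge regression. In this paper, we give a short, self-contained proof that needs neither comparison and no confidence bound. We show that a network of width $m$, trained on one sample for any number of steps, has gradient of norm $O(m^{-1/2})$. The regret bound then follows from the Cauchy--Schwarz inequality. The proof applies to every rule for selecting arms, so it also shows that the bound, although true, does not certify sublinear regret.
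\end{abstract}

\section{Introduction}

A recommender that displays one of several images receives feedback only on the image it displays. Contextual bandits model this situation: in each round the learner is offered $n$ arms, plays one, and observes a noisy reward. Neural bandits estimate the reward with a network, and for images a convolutional neural network (CNN) is a natural choice.

\citet{ban} proposed CNN-UCB, which combines a deep CNN with an upper confidence bound (UCB). Their main result, Theorem 2 of their paper, bounds its regret in terms of an effective dimension $\bar d$ and a norm parameter $\bar S$. Their argument follows the trained network through all $T$ rounds, approximates it by the convolutional neural tangent kernel (CNTK), couples gradient descent with ridge regression, and then applies the theory of linear bandits.

In this paper, we observe that the term containing $\bar S$ already pays for all of the regret. By the definition of $\bar S$, a mean reward is at most $\bar S/\sqrt m$ times the norm of the network's gradient. It is enough to bound this gradient after the first round, when the network has seen one sample. The only difficulty is that the number of gradient steps is unrestricted. Our contributions are the following.
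\begin{enumerate}
\item We prove the regret bound from three elementary lemmas, for every depth, every Lipschitz and smooth activation, and every number of gradient steps. The factor $T^4$ in the required width can be lowered to $T^2$.
\item We bound the length of the gradient descent path on one sample by a monotonicity argument, which replaces the convergence theory of wide networks.
\item We clarify what the bound says. It holds for every selection rule, whereas the confidence bound from which it was originally deduced can fail under long training.
\end{enumerate}

Section 2 discusses earlier work. Sections 3 and 4 recall the problem and the algorithm. Section 5 states the theorems, and Section 6 derives them from the lemmas. Section 7 gives two examples that the proof does not depend on, and Section 8 concludes. The Appendix proves the lemmas.

\section{Related Work}

\textbf{Contextual bandits}. The standard analysis of linear bandits combines a self-normalized confidence set with an elliptical potential lemma \citep{abbasi}. \citet{valko} studied kernel bandits and expressed their regret through an effective dimension.

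\textbf{Neural bandits}. \citet{zhou} transferred the linear analysis to wide fully-connected networks, and \citet{ban} followed their plan. \citet{kassraie} treat two-layer CNNs and \citet{salgia} treat smooth activations. Both use kernel approximation and analyze other algorithms. Kassraie and Krause also note that earlier analyses, including that of Ban and He, need not give sublinear regret. The work closest to ours is \citet{deb}, who show that the bounds for NeuralUCB and NeuralTS are $\Omega(T)$ in the worst case. We share with them the idea of bounding the norm parameter from below, with two differences. First, our estimate holds for every reward function, so it proves the regret bound. Second, the norm parameter here is defined at trained weights, so training has to be controlled.

\textbf{Training dynamics}. \citet{du} prove convergence for wide networks that stay near their initialization, and \citet{oymak} bound the path length when the Jacobian is bounded below near the initialization. Whether training stays in this regime depends on the scale of the output \citep{chizat}, and we do not assume that it does. Our monotone quantity adapts the normalized margin argument of \citet{lyu} for homogeneous networks. We use only linearity in the last layer.

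\section{Problem Definition}

\textbf{Notations}. Let $[T]=\{1,\dots,T\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\odot$ for the entrywise product. Also $\|v\|_A^2=v^\top Av$, and $\delta\in(0,1)$ throughout.

Arms belong to a fixed subset $\X$ of the unit sphere of $\R^{c\times p}$, where $c$ counts channels and $p$ counts pixels. In round $t$ the learner chooses $x_t$ among $n$ offered arms and observes $r_t=f^*(x_t)+\xi_t$, where $f^*:\X\to[0,1]$ and $\xi_t\sim\N(0,\nu^2)$. If $x_t^*$ is a best offered arm, the regret is
\[
R_T=\sum_{t=1}^T\big(f^*(x_t^*)-f^*(x_t)\big).
\]

\section{The CNN-UCB Algorithm}

The network of \citet{ban} has $L$ convolutional layers, each with $m$ channels and filters of size $q$:
\[
h^0=x,\qquad h^l=\frac{\sigma\big(W^l\phi(h^{l-1})\big)}{\sqrt{qm}}\in\R^{m\times p}\quad(l\in[L]),\qquad
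f(x;\theta)=\frac{\langle W^{L+1},h^L\rangle}{\sqrt m}.
\]
Here $W^1\in\R^{m\times qc}$, $W^2,\dots,W^L\in\R^{m\times qm}$ and $W^{L+1}\in\R^{m\times p}$. The linear map $\phi$ lists the $p$ zero-padded patches of its argument as columns. Each pixel lies in at least one and at most $q$ patches, so
\begin{equation}\label{eq:patch}
\|h\|\le\|\phi(h)\|\le\sqrt q\,\|h\|.
\end{equation}
The vector $\theta$ collects all weights, and $g(x;\theta)=\nabla_\theta f(x;\theta)$. The entries of the initialization $\theta_0$ are independent, with law $\N(0,1)$ in the first $L$ layers and $\N(0,1/m)$ in the last.

After round $t$, the algorithm computes $\theta_t$ by $k$ steps of gradient descent on $\frac12\sum_{s\le t}(f(x_s;\theta)-r_s)^2$, starting from $\theta_0$ with step size $\eta>0$. In round $t+1$ it plays an arm maximizing $f(x;\theta_t)+\ucb_t(x)$, where, for a parameter $\lambda>0$,
\begin{gather*}
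\ucb_t(x)=\Psi_1\|g(x;\theta_t)/\sqrt m\|_{A_t^{-1}}+\Psi_2+\Psi_3,\qquad
A_t=\lambda I+\frac1m\sum_{s\le t}g(x_s;\theta_s)g(x_s;\theta_s)^\top,\\
\Psi_1=\sqrt{\log\det(A_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,\bar S .
\end{gather*}
We will not need the formulas for $\Psi_2$ and $\Psi_3$. These terms depend on neither $x$ nor $k$, and they tend to zero as $m\to\infty$ with the other parameters fixed.

\section{Main Theorems}

In this section, we state the regret bound and a stronger result that implies it. The assumption on $\sigma$ is that of Ban and He.

\medskip\noindent\textbf{Condition} (Lipschitz and smooth). Both $\sigma$ and $\sigma'$ are $\mu$-Lipschitz for some $\mu>0$.

\medskip
We call $(\sigma,\mu,L,c,p,q)$ the \emph{architecture}. It does not include the width $m$.

\begin{definition}
A number $\bar S$ is a \emph{norm bound at round $t$} if some vector $\theta_t^*$ satisfies
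\begin{equation}\label{eq:norm}
f^*(x)=\langle g(x;\theta_t),\theta_t^*-\theta_0\rangle\ \text{ for all }x\in\X,
\qquad \sqrt m\,\|\theta_t^*-\theta_0\|\le\bar S .
\end{equation}
\end{definition}

This spells out the hypothesis $\sqrt m\|\theta_t^*-\theta_0\|\le\bar S$ of the original theorem. There $\theta_t^*$ is specified by the identity in \eqref{eq:norm}, with $\X$ the whole sphere \citep[Lemma 5.1]{ban}. Allowing a smaller $\X$ only weakens the hypothesis. We use no result on the existence or size of $\theta_t^*$.

\begin{theorem}[Theorem 2 of Ban and He]\label{thm:regret}
Fix the architecture and $B\ge1$. There are constants $C_0>0$ and $1<C_1,C_2<2$ with the following property. Let
\begin{equation}\label{eq:width}
m\ge\max\left\{\frac{\Omega\big(T^4(C_1\mu)^Le^{C_1L\sqrt q+C_2}\big)}{\lambda C_0},\ \Omega\Big(\log\frac{LT}{\delta}\Big)\right\},
\qquad \eta\le\frac1{m\lambda+1}.
\end{equation}
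With probability at least $1-\delta$, if $|r_1|\le B$ and $\bar S$ is a norm bound at every round $t\in[T]$, then CNN-UCB satisfies
\begin{equation}\label{eq:regret}
R_T\le2\sqrt{2T\bar d\log(1+T/\lambda)+1}\,\Big(\sqrt{\bar d\log(1+T/\lambda)+2\log(1/\delta)+1}+\sqrt\lambda\,\bar S\Big)+2 .
\end{equation}
Here $\bar d=\log\det(I+G_0^\top G_0/\lambda)/\log(1+T\lambda)$ and $G_0=(g(x_1;\theta_0),\dots,g(x_T;\theta_0))$.
\end{theorem}

The constants, including those hidden in $\Omega$, depend only on the architecture and $B$. The original statement chooses its constants after the network, the arms and the rewards are given, and its proof bounds the rewards by $1$. The number $B$ records how our constants depend on the rewards, and Corollary \ref{cor:noise} removes it. We leave the dependence on depth unspecified, as the original does for $C_0$, which in its proof is the convergence rate of training.

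\begin{theorem}\label{thm:any}
Fix the architecture and $B\ge1$. There are constants $C,K\ge1$ with the following property. Let $m\ge C\log(2/\delta)$ and $\eta\le1$. With probability at least $1-\delta$ over $\theta_0$, for every $k$ and every rule for selecting arms, if $|r_1|\le B$ and $\bar S$ is a norm bound at round $1$, then
\begin{equation}\label{eq:sup}
\sup_{x\in\X}f^*(x)\le\frac{K\bar S}{m}\le\frac{\bar S}{\sqrt m}.
\end{equation}
In that case $R_T\le\sqrt\lambda\,\bar S$ whenever $m\lambda\ge T^2$.
\end{theorem}

\begin{corollary}\label{cor:noise}
Theorem \ref{thm:regret} holds without the proviso $|r_1|\le B$, with constants depending on the architecture, $\nu$ and $\delta$. Suppose also that $\bar S$ is a fixed number for which the norm hypothesis holds, surely or just with probability greater than $1/2$. Then the constants can be taken independent of $\delta$, and \eqref{eq:regret} holds with probability one.
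\end{corollary}

\textbf{Comparison with existing works.} The original argument uses fifteen lemmas, the convergence theorem of \citet{du}, and the confidence set and potential lemma of \citet{abbasi}. Ours uses three lemmas, Hoeffding's inequality, and the standard bound on the norm of a Gaussian matrix.

Theorem \ref{thm:any} also affects how \eqref{eq:regret} should be read. The rate $\tilde O(\sqrt T)$ comes from treating $\bar d$ and $\bar S$ as constants. By \eqref{eq:sup}, however, $\bar S\ge m\sup f^*/K$, and at the prescribed width the right side of \eqref{eq:regret} is at least $2T\sup f^*$. The inequality is therefore true, but it does not distinguish CNN-UCB from any other rule.

\section{Gradient Bound and Main Proof}

In this section, we state the three lemmas and deduce the theorems. We first rescale the weights. Put $u=\theta/\sqrt m=(U^1,\dots,U^L,a)$ and $u_0=\theta_0/\sqrt m$. The network becomes
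\[
z^l=U^l\phi(h^{l-1}),\qquad h^l=\frac{\sigma(\sqrt m\,z^l)}{\sqrt{qm}},\qquad F_x(u):=f(x;\theta)=\langle a,h^L\rangle .
\]
Then $g(x;\theta)=\nabla F_x(u)/\sqrt m$, and gradient descent on one sample $(x,r)$ reads
\begin{equation}\label{eq:gd}
u_{j+1}=u_j+\frac\eta m\big(r-F_x(u_j)\big)\nabla F_x(u_j).
\end{equation}
Define the convex sets $\D_M=\{u:\|a\|\le M,\ \|U^l\|_{\op}\le M\text{ for all }l\in[L]\}$, and let $M_0=2+\sqrt q$. The first lemma is an application of the chain rule.

\begin{lemma}[Regularity]\label{lem:reg}
For each $M$ there is $K_M\ge1$, depending only on $M$ and the architecture, such that for $\|x\|=1$ and $u\in\D_M$:
\begin{enumerate}
\item[(1)] each $h^l$ has norm at most $K_M$ and is $K_M$-Lipschitz in $(x,u)$;
\item[(2)] $\nabla F_x$ has norm at most $K_M$ and is $K_M\sqrt m$-Lipschitz in $u$.
\end{enumerate}
\end{lemma}

The second says that initially the last layer is small and its input is not.

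\begin{lemma}[Initialization]\label{lem:init}
Let $\sigma\not\equiv0$. There are $\alpha\in(0,1]$ and $C'$, depending only on the architecture, such that for $m\ge C'\log(2/\delta)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:init}
u_0\in\D_{M_0},\qquad \|a_0\|\le3\sqrt{p/m},\qquad \inf_{\|x\|=1}\|h^L(x;u_0)\|\ge\alpha .
\end{equation}
\end{lemma}

The third shows that training on one sample moves $u$ a bounded distance, however long it runs. The reason is that the output moves toward the target at least like the square root of the distance traveled, and never passes it.

\begin{lemma}[One sample]\label{lem:path}
There are $\rho$ and $m_0$, depending only on the architecture and $B\ge1$, such that the following holds. If \eqref{eq:init} holds, $m\ge m_0$, $0<\eta\le1$, $\|x\|=1$ and $|r|\le B$, then the iterates \eqref{eq:gd} satisfy
\[
\sum_{j\ge0}\|u_{j+1}-u_j\|\le\rho\qquad\text{and}\qquad F_x(u_j)\to r .
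\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:any}}]
If $\sigma\equiv0$, then $g\equiv0$ and \eqref{eq:norm} forces $f^*\equiv0$. Otherwise let $K=K_{M_0+\rho}$, and choose $C\ge C'$ with $C\log2\ge\max\{m_0,K^2\}$. By Lemma \ref{lem:init}, the event \eqref{eq:init} has probability at least $1-\delta$.

The weights $\theta_1$ are trained on the single sample $(x_1,r_1)$. On the event \eqref{eq:init}, Lemma \ref{lem:path} therefore gives $\theta_1/\sqrt m\in\D_{M_0+\rho}$, and Lemma \ref{lem:reg} gives $\|g(x;\theta_1)\|\le K/\sqrt m$ for every unit $x$. By \eqref{eq:norm} and Cauchy--Schwarz, every $x\in\X$ satisfies
\[
f^*(x)\le\|g(x;\theta_1)\|\,\|\theta_1^*-\theta_0\|\le\frac{K\bar S}m\le\frac{\bar S}{\sqrt m}.
\]
Since $f^*\ge0$, we get $R_T\le T\bar S/\sqrt m$, which is at most $\sqrt\lambda\,\bar S$ when $m\lambda\ge T^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:regret}}]
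As $R_1\le1$, we may assume $T\ge2$. Take $C_1=C_2=3/2$ and $C_0=(C_1\mu)^Le^{C_1L\sqrt q+C_2}$, and let the two hidden constants be $1$ and $C$. Then \eqref{eq:width} gives $m\lambda\ge T^4$, $m\ge C\log(2/\delta)$ and $\eta\le1$. Theorem \ref{thm:any} yields $R_T\le\sqrt\lambda\,\bar S$, which implies \eqref{eq:regret} because $\bar d\ge0$.
\end{proof}

One can instead make both hidden constants equal to $1$ by dividing $C_0$ by $2C\max\{1,\lambda\}$. Then $m\ge2CT^4$, which suffices when $\log(1/\delta)\le T^2$. For smaller $\delta$, the right side of \eqref{eq:regret} exceeds $T$.

\begin{proof}[\textbf{Proof of Corollary \ref{cor:noise}}]
For the first claim, apply Theorem \ref{thm:any} with $\delta/2$ in place of $\delta$ and with $B=1+\nu\sqrt{2\log(4/\delta)}$, so that $\mathbb P(|r_1|>B)\le\delta/2$. For the second, apply it with $1/4$ in place of $\delta$ and with $B=1+2\nu$, so that $\mathbb P(|r_1|>B)\le1/4$. Then \eqref{eq:sup} holds with positive probability. It compares nonrandom numbers, so it holds surely. In both cases we conclude as for Theorem \ref{thm:regret}.
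\end{proof}

\section{Examples}

In this section, we explain why \eqref{eq:norm} has to cover unplayed arms, and why our proof avoids the confidence bound. Both examples have $\lambda=\bar S=1$.

\textbf{Fitting the played arms is not enough}. Lemma 5.1 of \citet{ban} states the identity in \eqref{eq:norm} for all unit $x$. Its proof arranges the identity only on the played arms, assuming their gradients are linearly independent. Under that weaker hypothesis the regret bound would be false.

Let $T\ge14$, $c=T$, $L=p=q=k=1$, $\sigma(z)=z$ and $\delta=1/4$, so that $f(x;\theta)=\langle W^2,W^1x\rangle/m$. In round $t$ offer the arms $\pm v_t$, with $f^*(v_t)=0$ and $f^*(-v_t)=1$, where $v_1,\dots,v_T$ are linearly independent unit vectors. The linear form $f(\cdot\,;\theta_0)$ has a uniformly distributed direction. If the $v_t$ are close enough together, it is positive on all of them with probability at least $0.4$, for every $m$.

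The two arms have equal bonuses, and $\theta_t\to\theta_0$ as $\eta\to0$. So for each $m$ and small enough $\eta$, with probability at least $0.3$, the algorithm plays $v_1,\dots,v_T$ and $W^2$ stays nonzero. Then the played arms have linearly independent gradients, $\theta_t^*=\theta_0$ fits them, and $R_T=T$. For large $m$, however, Lemmas \ref{lem:reg} and \ref{lem:init} give $T\bar d\log(1+T)\le T\|G_0\|^2\le1$ with probability at least $0.99$. The right side of \eqref{eq:regret} is then below $14$, so \eqref{eq:regret} fails with probability greater than $\delta$.

\textbf{The confidence bound can fail}. Theorem 1 of \citet{ban} asserts that, with probability at least $1-\delta$, $|f^*(x)-f(x;\theta_t)|\le\ucb_t(x)$ for all unit $x$, with no restriction on $k$. Take any $\sigma\not\equiv0$ satisfying the Condition, and let $f^*\equiv0$, $t=\nu=1$, $\eta=1/(m+1)$ and $\delta=1/10$.

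For large $m$, the event that \eqref{eq:init} holds and $1/2\le|r_1|\le1$ has probability above $0.28$. On this event $\|g(x_1;\theta_1)\|\le K/\sqrt m$, so $\ucb_1(x_1)\to0$ as $m\to\infty$, uniformly in $k$. Yet Lemma \ref{lem:path} gives a $k=k(m)$ for which $|f(x_1;\theta_1)|\ge1/4$ on a part of this event of probability at least $1/4$. Hence the assertion cannot hold for all $k$ with constants independent of $m$.

\section{Conclusion}

In this paper, we derived the regret bound of CNN-UCB from a gradient estimate after one round and the Cauchy--Schwarz inequality. The argument works because the normalization of the network forces $\bar S$ to grow with the width. A guarantee that reflects the benefit of exploration would need a different normalization or a different measure of the complexity of the reward.

\appendix

\section{Proof of Lemma \ref{lem:reg}}

Here $O(\cdot)$ hides only $M$ and the architecture, and a tilde marks values at a second point. The Condition and \eqref{eq:patch} give
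\begin{align*}
\|z^l\|&\le M\sqrt q\,\|h^{l-1}\|,&
\|z^l-\tilde z^l\|&\le M\sqrt q\,\|h^{l-1}-\tilde h^{l-1}\|+\sqrt q\,\|U^l-\tilde U^l\|\,\|\tilde h^{l-1}\|,\\
\|h^l\|&\le|\sigma(0)|\sqrt p+\mu\|z^l\|,&
\|h^l-\tilde h^l\|&\le\mu\|z^l-\tilde z^l\|.
\end{align*}
By induction on $l$, both $z^l$ and $h^l$ have norm $O(1)$ and are $O(1)$-Lipschitz. This proves (1).

Let $D^l=\sigma'(\sqrt m\,z^l)/\sqrt q$. Then $\|D^l\|_{\max}\le\mu$ and $\|D^l-\tilde D^l\|_{\max}\le\mu\sqrt m\,\|z^l-\tilde z^l\|$. With $\phi^*$ the adjoint of $\phi$, the chain rule gives
\begin{gather*}
b^L=a,\qquad b^{l-1}=\phi^*\big((U^l)^\top(D^l\odot b^l)\big),\\
\nabla_aF_x=h^L,\qquad \nabla_{U^l}F_x=(D^l\odot b^l)\,\phi(h^{l-1})^\top .
\end{gather*}
The two products are multilinear, and they obey
\[
\|\phi^*(U^\top(D\odot b))\|\le\sqrt q\,\|U\|_{\op}\|D\|_{\max}\|b\|,\qquad
\|(D\odot b)\phi(h)^\top\|\le\sqrt q\,\|D\|_{\max}\|b\|\,\|h\|.
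\]
In these norms, the factors $a$, $U^l$, $D^l$ and $h^l$ are of size $O(1)$ and are $O(\sqrt m)$-Lipschitz. Changing one factor at a time shows that the products inherit both properties. Downward induction on $l$ gives both properties for every $b^l$ and every block of $\nabla F_x$. This proves (2). \qed

\section{Proof of Lemma \ref{lem:init}}

We use two standard facts.
\begin{enumerate}
\item[(i)] An $N_1\times N_2$ matrix with independent $\N(0,1)$ entries has spectral norm at most $\sqrt{N_1}+\sqrt{N_2}+s$, except with probability at most $2e^{-s^2/2}$ \citep[Corollary 5.35]{vershynin}.
\item[(ii)] Among $m$ independent events, each of probability at least $\beta$, at least $\beta m/2$ occur, except with probability at most $e^{-\beta^2m/2}$ \citep{hoeffding}.
\end{enumerate}
By taking $C'$ large, we may assume $m\ge\max\{c,9p\}$. Apply (i) with $s=\sqrt m$ to $W^1,\dots,W^L$, and to $ma_0$ viewed as a column of length $mp$. This gives $\|U^l\|_{\op}\le M_0$ and $\|a_0\|\le3\sqrt{p/m}\le1$, which are the first two claims. They imply that every $h^l$ is bounded by $\kappa:=K_{M_0+1}$ and is $\kappa$-Lipschitz in $x$.

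For the third claim, choose $\varepsilon\in(0,1]$ and an interval $J$ of positive length on which $|\sigma|\ge\varepsilon$. Starting from $\alpha_0=1$, define
\[
\beta_l=\min\Big\{\mathbb P\big(\N(0,s^2)\in J\big):\ \alpha_{l-1}/\sqrt p\le s\le\kappa\sqrt q\Big\},\qquad
\alpha_l=\varepsilon\sqrt{\beta_l/(2q)} .
\]
By continuity and compactness these numbers lie in $(0,1]$, and they depend only on the architecture.

Fix a unit $x$, condition on the layers below $l$, and suppose that $\alpha_{l-1}\le\|h^{l-1}\|\le\kappa$. By \eqref{eq:patch}, some column of $\phi(h^{l-1})$ has norm $s\in[\alpha_{l-1}/\sqrt p,\kappa\sqrt q]$. The same column of $W^l\phi(h^{l-1})$ has $m$ independent $\N(0,s^2)$ entries. By (ii), except with probability $e^{-\beta_l^2m/2}$, at least $\beta_lm/2$ of them lie in $J$, and then $\|h^l\|\ge\alpha_l$.

Take a union bound over $l\in[L]$ and over a finite $\alpha_L/(2\kappa)$-net of the unit sphere. Induction on $l$ gives $\|h^L\|\ge\alpha_L$ on the net, hence $\|h^L\|\ge\alpha:=\alpha_L/2$ on the sphere. The total failure probability is at most $Ne^{-m/N}$ for some $N$ depending only on the architecture. This is at most $\delta$ when $C'$ is large enough. \qed

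\section{Proof of Lemma \ref{lem:path}}

With $\kappa=K_{M_0+1}$, set
\[
\tau=\frac{\alpha}{2\kappa},\qquad \gamma=\frac{\alpha\tau}8,\qquad \rho=\frac{3B^2}{\gamma^2},\qquad
H=K_{M_0+\rho+1},\qquad m_0=\max\Big\{\frac{9p\kappa^2}{\gamma^2},\,4B^2H^2\Big\}.
\]
Note that $\gamma\le\tau\le1\le\rho$. Write $F_j=F_x(u_j)$, $\nabla F_j=\nabla F_x(u_j)$ and $h_j=h^L(x;u_j)$. Let $\Delta_j=\|u_{j+1}-u_j\|$ and $\ell_j=\sum_{i<j}\Delta_i$. By \eqref{eq:init}, $\|a_0\|\le1$ and $|F_0|\le3\kappa\sqrt{p/m}\le\gamma$. Negating both $a_0$ and $r$ reflects the trajectory and preserves \eqref{eq:init}, so we may assume $r\ge F_0$. We prove by induction that
\begin{equation}\label{eq:ind}
\ell_j\le\rho\qquad\text{and}\qquad F_0\le F_j\le r .
\end{equation}
This is clear for $j=0$. Suppose it holds for all indices up to $j$.

\textbf{The output increases and does not pass $r$}. Let $i\le j$. The step $u_{i+1}-u_i$ is a nonnegative multiple of $\nabla F_i$, of length $\Delta_i\le2B\|\nabla F_i\|/m\le2BH/m\le1$. The segment from $u_i$ to $u_{i+1}$ thus lies in $\D_{M_0+\rho+1}$, where Lemma \ref{lem:reg} applies with constant $H$. The bound on the gradient gives
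\[
F_{i+1}-F_i\le H\Delta_i\le\frac{H^2}m(r-F_i)\le r-F_i .
\]
Its Lipschitz bound, together with $\nabla_aF_x=h^L$, gives
\begin{equation}\label{eq:gain}
F_{i+1}-F_i\ge\|\nabla F_i\|\Delta_i-\frac{H\sqrt m}2\Delta_i^2
\ge\Big(1-\frac{BH}{\sqrt m}\Big)\|\nabla F_i\|\Delta_i\ge\frac12\|h_i\|\Delta_i .
\end{equation}
Hence $F_0\le F_{j+1}\le r$.

\textbf{The path stays short}. If $\ell_{j+1}\le\tau$, the induction step is complete. Otherwise let $s\le j+1$ be the first index with $\ell_s>\tau$, so that $\ell_s\le2$. For $i<s$, Lemma \ref{lem:reg} gives $\|h_i\|\ge\alpha-\kappa\tau=\alpha/2$. Summing \eqref{eq:gain} over $i<s$ yields
\[
F_s\ge-\gamma+\alpha\tau/4=\gamma .
\]
For $s\le i\le j$, we have $\gamma\le F_i=\langle a_i,h_i\rangle\le(1+\ell_i)\|h_i\|$. Inserting this in \eqref{eq:gain} and squaring gives
\[
F_{i+1}^2\ge F_i^2\Big(1+\frac{\Delta_i}{2(1+\ell_i)}\Big)^2\ge F_i^2\,\frac{1+\ell_{i+1}}{1+\ell_i}.
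\]
So $F_i^2/(1+\ell_i)$ is nondecreasing for $s\le i\le j+1$, and
\[
\frac{B^2}{1+\ell_{j+1}}\ge\frac{F_{j+1}^2}{1+\ell_{j+1}}\ge\frac{F_s^2}{1+\ell_s}\ge\frac{\gamma^2}3 .
\]
Thus $\ell_{j+1}\le\rho$, which proves \eqref{eq:ind} for all $j$.

Finally, these estimates show that $\|\nabla F_j\|\ge\|h_j\|\ge\min\{\alpha/2,\gamma/(1+\rho)\}$ for every $j$. The lengths $\Delta_j=(\eta/m)(r-F_j)\|\nabla F_j\|$ are summable, so $F_j\to r$. \qed

\end{document}
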